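\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Exact minimax error in high dimensional linear discriminant analysis with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Gaussian classes in $\R^p$ have mean difference $m$ and a common covariance $C$, of which only eigenvalue bounds with ratio $\kappa$ are known. For diagonal $C$, Girard obtained fast rates when $C^{-1/2}m$ is sparse, and he left general $C$ open. We compute exactly what this assumption is worth. When $p\ge 2n$, we give the largest fraction of the squared Mahalanobis distance that any rule trained on $n$ observations can asymptotically guarantee, and a rule that attains it. For $p\gg n$ the fraction is $4\sqrt\kappa/(1+\sqrt\kappa)^2$. The same formula gives the exact limiting minimax error when $m$ itself is sparse, and when nothing is assumed on $m$. In the last case, ridge regularized discriminant analysis is asymptotically minimax among all rules if $p\ge n$ and the separation is moderate.
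\end{abstract}

\section{Introduction}

A classification rule is a measurable map $g:\R^p\to\{0,1\}$. The two classes are equally likely and have laws $P_k=\mathcal N(\mu_k,C)$, so the error of $g$ is
\[\mathcal C(g)=\tfrac12\big(P_1(g=0)+P_0(g=1)\big).\]
Put $m=\mu_1-\mu_0$, $\Delta=|C^{-1/2}m|$ and $u=C^{-1/2}m/\Delta$. The Bayes rule is linear with normal vector $C^{-1}m$, and its error is $\Phi(-\Delta/2)$.

We observe $n/2$ independent points from each class. Let $\hat m$ and $\hat s$ be the difference and the average of the two empirical means, and let $S$ be the pooled covariance, with $N=n-2$ degrees of freedom. A vector $w$ defines the rule $g_w(x)=\mathbf 1\{\langle w,x-\hat s\rangle\ge0\}$. Let $\alpha(w)$ be the angle between $C^{1/2}w$ and $u$. If $w$ is independent of $\hat s$, as it is in all our procedures, then
\begin{equation}\label{angle}
\E\,\big|\mathcal C(g_w)-\Phi\big(-\tfrac12\Delta\cos\alpha(w)\big)\big|\le n^{-1/2}.
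\end{equation}
Throughout, $n\to\infty$, $p/n\to\gamma\in(0,\infty]$, and the only assumption on $C$ is
\begin{equation}\label{cond}
\kappa^{-1}I\preceq C\preceq I
\end{equation}
for a fixed $\kappa>1$. Any known pair of eigenvalue bounds reduces to this by scaling.

Girard \cite{Gi} argued that the natural vector to assume sparse is the whitened difference $C^{-1/2}m$. He proved that the excess risk can then be $O(\log p/n)$ if $C$ is diagonal, and he left non diagonal $C$ for later study. Our main result is Theorem \ref{sparse}. It treats sparsity of $C^{-a}m$ for any $a\in[0,1)$ and shows three things.
\begin{enumerate}
\item No rule is uniformly consistent, however small $\gamma>0$ and $\kappa-1>0$ are.
\item For $a\le1/2$ and $\gamma\ge2$, the best possible performance is an explicit function of $(a,\gamma,\kappa)$. For finite $\gamma$ it is reached by adding a ridge correction to the estimated sparse vector.
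\item As $\kappa\to\infty$, the best achievable value of $\cos^2\alpha$ tends to $(1-\gamma)_+$.
\end{enumerate}
Theorem \ref{dense} gives the exact minimax error with no sparsity at all. Every lower bound holds for all rules, linear or not.

Earlier results are mostly of two kinds. The first kind gives exact limits for particular rules. This goes back to Deev and Raudys for Fisher's rule (see \cite{RY}), and to \cite{RMB} when $m$ is known. Bickel and Levina \cite{BL} found the worst case error of the independence rule. Regularized discriminant analysis \cite{Fr} was analysed by Serdobolskii \cite{Se}, who optimized within a family of shrinkage rules, and by Dobriban and Wager \cite{DW}, for a random isotropic $m$. The second kind gives consistency or minimax rates. It requires $C^{-1}m$ to be sparse \cite{CL,CZ} or $C$ to be structured. Examples are \cite{SWDW}, with sparse $m$ and sparse $C$, and \cite{CT}, with sparse $C^{-1/2}m$ and spiked $C$.

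The exact optimality results closest to ours are Dicker's theorem \cite{Di} on ridge regression with a known design covariance, and the local minimax theory of beamforming in fixed dimension \cite{CCS}. We know of no earlier determination of the minimax error under \eqref{cond}, where $C$ cannot be estimated consistently.

Section 2 treats an arbitrary mean difference and Section 3 a sparse one. Section 4 concludes and Section 5 contains the proofs.

\section{The minimax error when variables outnumber observations}

All our results are expressed through one convex program in two complex variables. Put
\[y=1-1/\kappa,\qquad \varepsilon=y/\sqrt\gamma,\qquad
\mathcal K=\{(\zeta_0,\zeta_1)\in\mathbb C^2:\ |\zeta_1-\zeta_0|\le\varepsilon\im\zeta_1\},\]
and, for $R>1$ and $D\ge0$,
\begin{equation}\label{L}
L(R,\varepsilon,D)=\min_{\mathcal K}\Big\{D|\zeta_0|^2+\max\big(|\zeta_0-1|^2,\ |\zeta_1/R-1|^2\big)\Big\}.
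\end{equation}
This is a continuous function with values in $(0,1)$.

Call $z$ \emph{admissible} if $0<z<\min(1,1/\gamma)$. For such $z$ define
\begin{equation}\label{G}
G_z=\frac{\hat\lambda}{1-z}(S+\hat\lambda)^{-1},\quad\text{where $\hat\lambda>0$ solves}\quad
1-\frac1N\tr S(S+\hat\lambda)^{-1}=\frac{z\hat\lambda}{1-z}.
\end{equation}
There is at most one solution, and we set $\hat\lambda=1$ if there is none.

\begin{theorem}\label{dense}
Let $1\le\gamma<\infty$, $r>0$ and $e=1-L(\kappa,\varepsilon,4\gamma/r^2)$. Let
$\mathcal M_n=\inf_{\hat g}\sup\E\,\mathcal C(\hat g)$,
where the infimum is over all procedures and the supremum is over all pairs satisfying \eqref{cond} and $\Delta\ge r$.
\begin{enumerate}
\item We have $\liminf\mathcal M_n\ge\Phi(-r\sqrt e/2)$.
\item If $\gamma\ge2y$, then $\mathcal M_n\to\Phi(-r\sqrt e/2)$. The limit is attained by $g_w$, where $w$ is a fixed nonnegative combination of $\hat m$ and $G_z\hat m$ for a suitable $z$.
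\item If $r^2\le32\gamma$, the same limit holds and is attained with $w=G_z\hat m$. In this case $e$ is the positive root of
\begin{equation}\label{quad}
\gamma e=(1-e)\Big(\frac{r^2}{4\kappa^2}+y^2e\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\paragraph{General comments.}
Proposition 2.1 of \cite{Gi} concerns two plug-in rules. Theorem \ref{dense} concerns every rule, and for $\gamma\ge2$ it is exact for all $\kappa$ and $r$. Point 3 says that, in the worst case, no nonlinear shrinkage and no nonlinear classifier improves on a well tuned ridge. Putting $\kappa=1$ in \eqref{quad} gives the classical value $r^2/(r^2+4\gamma)$ for known covariance. The least favourable covariance is the identity with one eigenvalue lowered to $1/\kappa$, in an unknown direction correlated with $m$.

\paragraph{Structural assumption.}
Since $e\to0$ as $\gamma\to\infty$, something must be assumed when $p\gg n$. Three proposals are sparsity of $m$ \cite{FF}, of $C^{-1/2}m$ \cite{Gi}, and of $C^{-1}m$ \cite{CL}. These vectors have the same support when $C$ is diagonal, but not otherwise.

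Fix $a\in[0,1)$, $q\in(0,2)$, and numbers $\varrho_n\ge1$ with $\varrho_n^q(\log p/n)^{1-q/2}\to0$. Let $\Omega_a$ be the set of pairs satisfying \eqref{cond}, $m\ne0$ and
\[\|\beta\|_q\le\varrho_n\|\beta\|_2,\qquad\text{where }\beta=C^{-a}m .\]
This covers vectors $\beta$ with $o(n/\log p)$ nonzero entries. The \emph{minimax efficiency} $e_a$ is the supremum of those $e\in[0,1]$ for which some procedure satisfies
\[\limsup_n\ \sup_{\Omega_a}\ \big[\E\,\mathcal C(\hat g)-\Phi(-\Delta\sqrt e/2)\big]\le0 .\]
Uniform consistency would imply $e_a=1$.

\section{Exact efficiency under sparsity}

Put $R=\kappa^{1-a}$. For those $s\ge0$ at which both roots are real, let
\begin{equation}\label{sigma}
F(s)=\sqrt{(1+\varepsilon s)^2-s^2}+\sqrt{R^2-s^2},\qquad\text{and put}\quad \sigma=\frac{R-1}{\max F}.
\end{equation}

\paragraph{Definition of procedures.}
\emph{Procedure 1 ($\gamma<\infty$).} Let $\sum_{j\le J}t_jx^j$ be the best uniform approximation of $x^{-a}$ on $[1/\kappa,1]$ of degree $J$. An orthogonal transformation turns the centred data into $N$ independent $\mathcal N(0,C)$ vectors. Split them into $J$ nearly equal groups, with empirical second moment matrices $S_1,\dots,S_J$. Form
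\[\tilde\beta=\sum_{j=0}^Jt_j\,S_j\cdots S_1\hat m .\]
Let $\hat\beta$ keep the entries of $\tilde\beta$ whose modulus exceeds $2K_J|\hat m|\sqrt{\log p/n}$, and set the others to zero. The constant $K_J$ and the slowly growing degree $J=J_n$ come from Lemma \ref{beta}. With $s$ the maximizer of $F$, use $g_w$ where
\[w=\hat\beta+\sigma\cos\theta\;G_z\hat\beta,\qquad \sin\theta=\frac{s}{1+\varepsilon s},\qquad z=\frac{\sin\theta}{\sqrt\gamma}.\]

\emph{Procedure 2 ($\gamma=\infty$).} Choose integers $k_n$ with $k_n\log p=o(n)$ and $\varrho_nk_n^{1/2-1/q}\to0$. Use $g_w$, where $w$ maximizes $\langle w,\hat m\rangle/\sqrt{w^TSw}$ among vectors with at most $k_n$ nonzero entries.

Combining polynomial approximation with unbiased estimates of powers of $C$ is an idea of Kong and Valiant \cite{KV}. Procedure 2 is an $\ell_0$ version of the rule in \cite{FFT}.

\paragraph{Theoretical result and comments.}
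\begin{theorem}\label{sparse}
Let $a\in[0,1)$.
\begin{enumerate}
\item If $y\max\{2,1/(1-a)\}\le\gamma\le\infty$, then
\[e_a=1-L(\kappa^{1-a},\varepsilon,0)=1-\sigma^2,\]
and the procedures above attain it. If moreover $a=0$ or $\gamma=\infty$, then for every $r>0$ the minimax error over $\Omega_a\cap\{\Delta\ge r\}$ tends to $\Phi(-r\sqrt{e_a}/2)$.
\item For every $\gamma\in(0,\infty)$ we have $(1-\gamma)_+\le e_a<1$, and $e_a\to(1-\gamma)_+$ as $\kappa\to\infty$.
\end{enumerate}
\end{theorem}

\emph{Comments about point 1.} For $\gamma=\infty$ we have $\varepsilon=0$, so
\[e_a=\frac{4\kappa^{1-a}}{(1+\kappa^{1-a})^2}.\]
For $a=0$ this is the Kantorovich ratio that appears in \cite{BL} for the independence rule. The theorem shows that no rule can beat it. Girard's assumption $a=1/2$ replaces $\kappa$ by $\sqrt\kappa$. It is thus strictly better than sparsity of $m$, as he suggested, but it does not give consistency. The loss vanishes only at $a=1$.

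For $a>0$ and finite $\gamma$, the efficiency is a worst case over $\Delta$. Our lower bound reaches it as $\Delta\to0$, and we do not claim that it is sharp at each fixed $\Delta$.

\emph{Comments about point 2.} The value $1-\gamma$ is the efficiency of Fisher's rule when $m$ is known \cite{RMB}. So, for large $\kappa$, sparsity of $C^{-1/2}m$ removes the whole cost of estimating the means and none of the cost of estimating $C$.

\subsection{Numerical values}
The table evaluates the formulas at $\kappa=9$. It gives the efficiency and, in brackets, the guaranteed limiting error at $\Delta=4$, where the Bayes error is $2.3\%$.
\begin{center}
\begin{tabular}{|c|ccc|}\hline
 & no assumption & $m$ sparse & $C^{-1/2}m$ sparse\\ \hline
$\gamma=2$ & 0.038 (34.8\%) & 0.389 (10.6\%) & 0.771 (4.0\%)\\
$\gamma\to\infty$ & 0 (50\%) & 0.360 (11.5\%) & 0.750 (4.2\%)\\ \hline
\end{tabular}
\end{center}

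\section{Conclusions}

When $C$ is known only through eigenvalue bounds and $\gamma\ge2$, the program \eqref{L} gives the exact limit of Gaussian discrimination for dense, sparse and whitened sparse mean differences. The fast rate of \cite{Gi} depends on the structure of $C$, and does not follow from sparsity of $C^{-1/2}m$ alone. Outside the ranges of $\gamma$ stated in the theorems we have only bounds, and the exact value remains open there.

\section{Proofs}

Throughout, $b=1-a$ and $R=\kappa^b$. In the setting of Theorem \ref{dense} we take $a=0$. For admissible $z$, write
\[\rho_z(x)=\frac1{1-z+zx},\qquad h_z(x)=x\rho_z(x),\qquad M_z=C^{1/2}G_zC^{1/2}.\]
On $(0,1]$ the function $h_z$ is increasing and at most $1$. Also $\|G_z\|\le1/(1-z)$.

\subsection{Fundamental Theorem}

\begin{theorem}\label{fund}
Let $\gamma<\infty$, let $z$ be admissible, let $\theta=\arcsin(z\sqrt\gamma)$, and let $A,B\in\R$. Put
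\[\zeta(x)=A+B\rho_z(x)e^{i\theta}.\]
Consider either of the following two cases:
\begin{itemize}
\item $w=(A+B\cos\theta\,G_z)C^{-a}m$ and $D=0$;
\item $a=0$, $w=(A+B\cos\theta\,G_z)\hat m$ and $D=4\gamma/\Delta^2$, with $\Delta$ bounded away from $0$.
\end{itemize}
Let $\nu$ be the spectral measure of $C$ at $u$, and let $H$ be the empirical distribution of the eigenvalues of $C$. Then, uniformly under \eqref{cond},
\begin{equation}\label{main}
\Big|\frac{C^{1/2}w}{\Delta}-u\Big|^2\le\int|x^b\zeta(x)-1|^2d\nu+D\int|x\zeta(x)|^2dH+o_P(1).
\end{equation}
Equality holds if $I-C$ has rank one.
\end{theorem}

If the left side of \eqref{main} is at most $L<1$, then $\cos\alpha(w)\ge\sqrt{1-L}$. Together with \eqref{angle}, this converts \eqref{main} into a bound on the error.

The proof uses deterministic equivalents of a standard kind (see \cite{RM,Se}). We include the argument in order to cover two different parameters.

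\begin{lemma}\label{rmt}
Let $z,z'$ be admissible and let $d=zz'N^{-1}\tr h_z(C)h_{z'}(C)$, so that $0\le d\le\gamma zz'+o(1)$. Uniformly over $C$ and over bounded deterministic vectors $v,v'$,
\[v^TM_zv'=v^Th_z(C)v'+o_P(1),\qquad v^TM_zM_{z'}v'=\frac{v^Th_z(C)h_{z'}(C)v'}{1-d}+o_P(1).\]
Moreover $\hat\lambda=ck+o_P(1)$, where $k=(1-z)/z$ and $c=1-zN^{-1}\tr h_z(C)$.
\end{lemma}

\begin{proof}
The number $\lambda=ck$ stays in a compact subset of $(0,\infty)$. Write $C^{-1/2}SC^{-1/2}=W=N^{-1}\sum g_ig_i^T$ with $g_i$ standard Gaussian, and put $Q=(W+\lambda C^{-1})^{-1}$. Let $Q_1$ be the same matrix with $g=g_1$ left out. Primes on $Q$ and $c$ refer to $z'$, and $\approx$ means equality up to $o(1)$ in operator norm.

Both $\|Q\|$ and $\|W^{1/2}Q\|$ are bounded, so $Q$ is an $O(N^{-1/2})$-Lipschitz function of $(g_i)$. By the Gaussian Poincar\'e inequality, bilinear forms and normalized traces of $Q$ and $QQ'$ have variance $O(1/N)$. Put $\tau=\E\tr Q/N$ and $T=\E\tr QQ'/N$. Then
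\[g^TQ_1g/N-\tau\to0,\qquad g^TQ_1Q_1'g/N-T\to0\qquad\text{in }L^2 .\]
With $c_1=(1+g^TQ_1g/N)^{-1}$, the Sherman--Morrison formula gives
\[g^TQ=c_1g^TQ_1,\qquad Q=Q_1-c_1Q_1gg^TQ_1/N .\]
Hence $\E Q_1\approx\E Q$ and $\E Q_1Q_1'\approx\E QQ'$. With $\tilde c=1/(1+\tau)$, it also gives
\[\E WQ=\E gg^TQ\approx\tilde c\,\E Q,\qquad \E WQQ'\approx\tilde c\,\E QQ'-\tilde c\tilde c'T\,\E Q' .\]

The first relation yields $\E Q\approx(\tilde c+\lambda C^{-1})^{-1}$. Taking traces,
\[\tilde c+N^{-1}\tr\tilde c\,(\tilde c+\lambda C^{-1})^{-1}=1+o(1).\]
The left side increases in $\tilde c$ with slope at least $1$, and it equals $1$ at $c$. So $\tilde c-c\to0$ and $c\,\E Q\approx zh_z(C)$.

The second relation yields $cc'\,\E QQ'\approx(1+cc'T)zz'h_z(C)h_{z'}(C)$. Taking traces gives $1+cc'T=(1-d)^{-1}+o(1)$. This proves both formulas with $(c/z)Q$ in place of $M_z$, that is, with $\lambda$ in place of $\hat\lambda$.

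Finally, let $\phi(t)=t^{-1}\big(1-N^{-1}\tr S(S+t)^{-1}\big)$. This is the normalized trace of the resolvent of the $N\times N$ Gram matrix, so $\phi'\le-\phi^2$. The first formula gives $\phi(\lambda)=1/k+o_P(1)$, and \eqref{G} reads $\phi(\hat\lambda)=1/k$. Hence $\hat\lambda-\lambda=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fund}]
In the first case, $C^{1/2}w/\Delta=AC^bu+B\cos\theta\,M_zC^{b-1}u$. By Lemma \ref{rmt} with $z'=z$, its squared distance to $u$ is
\[\int\Big[\big(Ax^b+B\cos\theta\,x^b\rho_z-1\big)^2+B^2\cos^2\theta\,x^{2b}\rho_z^2\,\frac d{1-d}\Big]d\nu+o_P(1).\]
We have $d/(1-d)\le\tan^2\theta+o(1)$, with equality when $I-C$ has rank one. This gives the first integral in \eqref{main}.

In the second case we must add the vector $2(\Delta\sqrt n)^{-1}(AC+B\cos\theta\,M_z)g$, where $g$ is standard Gaussian and independent of $S$. The cross term is $o_P(1)$. The squared norm of this vector is
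\[4(n\Delta^2)^{-1}\tr(AC+B\cos\theta\,M_z)^2+o_P(1).\]
Averaging Lemma \ref{rmt} over an eigenbasis of $C$ gives the second integral.
\end{proof}

\subsection{Geometry of the convex program}

For a probability vector $\pi=(\pi_0,\pi_1)$, let
\[L_\pi=\inf_{\mathcal K}\big\{D|\zeta_0|^2+\pi_0|\zeta_0-1|^2+\pi_1|\zeta_1/R-1|^2\big\}.\]
The set $\mathcal K$ is convex, so the minimax theorem gives $L=\max_\pi L_\pi$ and a saddle point. Since $L_\pi$ is concave in $\pi$, $L$ is also its supremum over $\pi_0,\pi_1>0$.

The link with Theorem \ref{fund} is the identity $\rho_z(1/\kappa)=1/(1-\varepsilon\sin\theta)$. It gives
\begin{equation}\label{cone}
|\zeta(1/\kappa)-\zeta(1)|=\varepsilon\,|\im\zeta(1/\kappa)| .
\end{equation}
So $(\zeta(1),\zeta(1/\kappa))$ or its conjugate lies in $\mathcal K$. The next lemma shows that the optimal pair has this form, and that intermediate eigenvalues do no further harm.

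\begin{lemma}\label{geo}
Suppose $y\max\{2,1/b\}\le\gamma<\infty$. There are $A\in[0,1]$, $B>0$ and an admissible $z$ such that
\begin{equation}\label{allx}
|x^b\zeta(x)-1|^2+D|x'\zeta(x')|^2\le L(R,\varepsilon,D)\quad\text{for all }x,x'\in[1/\kappa,1].
\end{equation}
If $D=0$, then $L=\sigma^2$, $A=1$, $B=\sigma$, and $z$ is as in Procedure 1.
\end{lemma}

\begin{proof}
The hypothesis gives $\varepsilon^2\le1/2$ and $y/\gamma\le\min(b,1/2)$. Fix a saddle point $(\zeta_0,\zeta_1;\pi)$, and put $\omega=\max(|\zeta_0-1|,|\zeta_1/R-1|)$.

\textbf{Step 1: the optimal pair.} We have $D+\pi_0>0$, because $L>0$. We also have $\pi_1>0$. Otherwise $\zeta_0=1/(1+D)$ would be real, and $\varepsilon<1$ would force $\zeta_1=\zeta_0$. Then $|\zeta_1/R-1|>|\zeta_0-1|$, contradicting the optimality of $\pi$.

Up to a constant, the weighted objective is therefore
\[c_0|\zeta_0-A|^2+c_1|\zeta_1-R|^2,\qquad c_0,c_1>0,\quad A=\frac{\pi_0}{D+\pi_0}.\]
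Given $\zeta_1$, the best $\zeta_0$ lies on the segment $[A,\zeta_1]$, at distance $B=|\zeta_1-A|-\varepsilon\im\zeta_1$ from $A$. So $\zeta_1$ minimizes $c_0B^2+c_1|\zeta_1-R|^2$ over the closed upper half plane. The best real point lies strictly between $A$ and $R$, and the vertical derivative there is negative. Hence $\im\zeta_1>0$ and $B>0$.

Write $\zeta_1=A+\ell e^{i\theta}=R-\ell'e^{-i\varphi}$ with $\theta,\varphi\in(0,\pi)$. Stationarity reads
\[c_0B(e^{i\theta}-i\varepsilon)=c_1\ell'e^{-i\varphi}.\]
So $\cos\theta$ and $\cos\varphi$ have the same sign, which is positive because $\ell\cos\theta+\ell'\cos\varphi=R-A$. The same equation gives $\sin\theta<\varepsilon$ and $\sin(\theta+\varphi)=\varepsilon\cos\varphi$. Since $\varepsilon\le\cos\theta$, the law of sines yields
\begin{equation}\label{tan}
\omega\ge\frac{\ell'}R=\frac{(1-A/R)\sin\theta}{\sin(\theta+\varphi)}\ge(1-A/R)\tan\theta .
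\end{equation}
Put $z=\sin\theta/\sqrt\gamma$. Then $z<y/\gamma$, so $z$ is admissible and $z\le b$. As $B=\ell(1-\varepsilon\sin\theta)$, we get $\zeta(1)=\zeta_0$ and $\zeta(1/\kappa)=\zeta_1$.

\textbf{Step 2: intermediate eigenvalues.} First, $|x'\zeta(x')|=|Ax'+Bh_z(x')e^{i\theta}|\le|\zeta_0|$. It remains to prove $|x^b\zeta(x)-1|\le\omega$.

Put $t=x^{-b}\in[1,R]$, and view $\rho=(1-z+zt^{-1/b})^{-1}$ as a function of $t$. Then $\rho(1)=1$, $\rho'(1)=z/b\le1$, and
\[t\,(\log\rho')'\le-1-\frac1b+\frac{2z}b\le0 .\]
So $\rho$ is concave, and $\rho_c\le\rho\le t$, where $\rho_c$ is its chord over $[1,R]$. We must bound $|Xe^{i\theta}-Y|$, where
\[X=B\rho/t\le B,\qquad 1-A\le Y=1-A/t\le1-A/R .\]
There are three cases.
\begin{itemize}
\item If $X\le Y\cos\theta$, replacing $\rho$ by $\rho_c$ can only increase the modulus. The set $\{(t,\rho):|A+B\rho e^{i\theta}-t|\le\omega t\}$ is convex and contains both ends of the chord. So the modulus is at most $\omega$.
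\item If $Y\cos\theta\le X\le Y/\cos\theta$, the modulus is at most $Y\tan\theta$, which is at most $\omega$ by \eqref{tan}.
\item If $X\ge Y/\cos\theta$, raising $X$ to $B$ and lowering $Y$ to $1-A$ can only increase the modulus. So it is at most $|\zeta_0-1|\le\omega$.
\end{itemize}

\textbf{Step 3: the case $D=0$.} Here $A=1$ and both weights are positive, so $B=\omega$ and $\ell'=\omega R$. With $s=\im\zeta_1/\omega$ we get $\ell=\omega(1+\varepsilon s)$, $\sin\theta=s/(1+\varepsilon s)$ and $R-1=\omega F(s)$.

Conversely, take any $s'$ in the domain of $F$ and put $\omega'=(R-1)/F(s')$. Let
\[\zeta_1'=1+\omega'\big(\sqrt{(1+\varepsilon s')^2-s'^2}+is'\big),\]
and let $\zeta_0'$ be the point of $[1,\zeta_1']$ at distance $\omega'$ from $1$. This pair lies in $\mathcal K$ and has value $\omega'^2$. So $s$ maximizes the strictly concave function $F$, and $\omega=\sigma$.
\end{proof}

\subsection{Estimation of the sparse vector}

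\begin{lemma}\label{beta}
Let $\gamma<\infty$. There are constants $K_J$ and a sequence $J_n\to\infty$ such that, for every $r>0$, $|\hat\beta-\beta|=o_P(|\beta|)$ uniformly on $\Omega_a\cap\{\Delta\ge r\}$.
\end{lemma}

\begin{proof}
Fix $J$ and suppose $\Delta\ge1/J$. Let $\beta_J=\sum t_jC^jm$. Then $|\beta_J-\beta|\le\eta_J|\beta|$, where the approximation error $\eta_J$ tends to $0$. We have
\[S_j\cdots S_1\hat m-C^jm=C^j(\hat m-m)+\sum_{i=1}^jC^{j-i}(S_i-C)S_{i-1}\cdots S_1\hat m .\]
With probability tending to one, the norms $\|S_i\|$ are bounded, $|\hat m|$ is bounded below, and $|\hat m|=O(|\beta|)$. Given $\hat m$ and the earlier groups, each coordinate of the $i$th summand is an average of centred subexponential variables of scale $O(|\hat m|)$. By Bernstein's inequality and a union bound, there is $K_J$ such that, with probability tending to one,
\[\|\tilde\beta-\beta_J\|_\infty\le\tau:=K_J|\hat m|\sqrt{\log p/n}.\]
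On this event $|\hat\beta[i]-\beta_J[i]|\le3\min(|\beta_J[i]|,\tau)$ for each coordinate $i$. Therefore
\[|\hat\beta-\beta|\le3\big(\|\beta\|_q^q\,\tau^{2-q}\big)^{1/2}+4|\beta_J-\beta|\le(4\eta_J+o(1))|\beta| .\]
It remains to let $J$ grow slowly enough.
\end{proof}

\subsection{A lower bound for all rules}

We use priors with $\mu_1=-\mu_0=m/2$ and $C^{-1}=I+\xi\xi^T$. Equivalently, $C=I-vv^T$ with $v=\xi/\sqrt{1+|\xi|^2}$. The next lemma is a conditional form of the second moment method \cite{IS}. It shows that a linear rule is nearly Bayes when posterior inner products concentrate.

\begin{lemma}\label{bayes}
Let $y_0<1$ and $\Delta_1>0$, and suppose that $|v|^2\le y_0$ and $|m|\le\Delta_1$ under the prior. Let $(\bar m,\bar v)$ be statistics obeying the same bounds. Define the $p\times2$ matrices $U=(m/\Delta_1,v)$ and $\bar U=(\bar m/\Delta_1,\bar v)$. Let $U'$ be a conditionally independent draw from the posterior, and put
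\[\delta=\E\|U^TU'-\bar U^T\bar U\|+\E\|U^T\bar U-\bar U^T\bar U\| .\]
Let $\bar w=(I-\bar v\bar v^T)^{-1}\bar m$ and $\bar g=\mathbf 1\{\langle\bar w,x\rangle\ge0\}$. Then every procedure satisfies
\[\E\,\mathcal C(\hat g)\ge\E\,\mathcal C(\bar g)-K\Delta_1\sqrt\delta ,\]
where $K$ depends only on $y_0$ and on an upper bound for $\Delta_1$.
\end{lemma}

\begin{proof}
Let $\psi_U$ be the density of $P_1-P_0$ with respect to $P_I=\mathcal N(0,I)$. Then $\mathcal C(g)=\frac12-\frac12\int g\,\psi_U\,dP_I$, and $\bar g$ maximizes $\int g\,\psi_{\bar U}\,dP_I$. Hence
\[\E\,\mathcal C(\bar g)-\E\,\mathcal C(\hat g)\le\tfrac12\,\E\big\|\E[\psi_U\mid\text{data}]-\psi_{\bar U}\big\|_{L_2(P_I)} .\]
The density of $\mathcal N(\mu,I-vv^T)$ with respect to $P_I$ is
\[\E_\eta\exp\big(\langle\mu+i\eta v,x\rangle-\tfrac12\langle\mu+i\eta v,\mu+i\eta v\rangle\big),\qquad\eta\sim\mathcal N(0,1),\]
where the bracket is bilinear. This is checked on Laplace transforms. A Gaussian integral then gives
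\[\langle\psi_U,\psi_{U'}\rangle=\frac4{\sqrt{1-c^2}}\exp\Big(-\frac{c_1^2+c_2^2}{2(1-c^2)}\Big)\sinh\Big(\frac{\langle m,m'\rangle}4+\frac{c\,c_1c_2}{1-c^2}\Big),\]
with $c=\langle v,v'\rangle$, $c_1=\langle v,m'\rangle/2$ and $c_2=\langle m,v'\rangle/2$. The right side is a function $k(U^TU')$ with Lipschitz constant $O(\Delta_1^2)$. The expected squared norm above equals
\[\E\big[k(U^TU')-2k(U^T\bar U)+k(\bar U^T\bar U)\big]=O(\Delta_1^2\delta).\qedhere\]
\end{proof}

\begin{proposition}\label{lower}
Let $\gamma<\infty$, $r>0$ and $\pi_0,\pi_1>0$. In each case below there are priors on whose supports $C\preceq I$, $\lambda_{\min}(C)\to1/\kappa$ and $\Delta\to r$ uniformly, and under which every procedure satisfies
\[\liminf\E\,\mathcal C(\hat g)\ge\Phi\big(-\tfrac r2\sqrt{1-L_\pi}\big)-\mathrm{Rem}.\]
\begin{enumerate}
\item[(i)] $\gamma\ge1$, $R=\kappa$, $D=4\gamma/r^2$ and $\mathrm{Rem}=0$.
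\item[(ii)] $C^{-a}m$ is a multiple of the first basis vector $\mathbf e$, $R=\kappa^b$ and $D=0$. Here $\chi\in(0,\pi/2)$ is defined by $\tan^2\chi=\kappa^{1-2a}\pi_0/\pi_1$, and we assume
\[\lambda:=\frac{\gamma}{(\kappa-1)\sin^2\chi}-\frac1\kappa>0 .\]
Then $\mathrm{Rem}=Kr^{3/2}\lambda^{-1/4}$, where $K$ depends only on upper bounds for $\kappa$ and $r$. If $a=0$, then $\mathrm{Rem}=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases the prior cancels the normalizing constant of the likelihood, so that the posterior is exactly Gaussian.

\textbf{Step 1: the prior in case (i).} Put $f=C^{-1}m$, $\Xi=(\xi,f)$ and $\Gamma=\Xi^T\Xi$. Changing the signs of the observations of class $0$ gives $n$ independent $\mathcal N(m/2,C)$ vectors. Let $\bar x=\hat m/2$ be their mean and $S_0$ their second moment matrix. The likelihood is proportional to
\[\exp\tfrac n2\big[-\Psi(\Gamma)-\xi^TS_0\xi+\langle f,\bar x\rangle\big],\qquad
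\Psi(\Gamma)=\frac14\Big(\Gamma_{22}-\frac{\Gamma_{12}^2}{1+\Gamma_{11}}\Big)-\log(1+\Gamma_{11}).\]
Let $\Gamma^*\succ0$ be the Gram matrix for which $|\xi|^2=\kappa-1$, $\Delta=r$ and $\langle u,\xi\rangle=\sqrt{\pi_1}\,|\xi|$.

The function $\gamma\log\det\Gamma+\Psi(\Gamma)$ is strictly concave on positive definite matrices. Indeed, $\log\det\Gamma=\log\Gamma_{11}+\log(\Gamma_{22}-\Gamma_{12}^2/\Gamma_{11})$, and $\gamma\log t-\log(1+t)$ is strictly concave for $\gamma\ge1$. Let $\Lambda$ be the gradient of this function at $\Gamma^*$. The first term of $\Psi$ has a positive semidefinite gradient, and $\Gamma^{-1}\succeq\operatorname{diag}(1/\Gamma_{11},0)$. Hence $\Lambda\succeq(\gamma-y)(\Gamma^*)^{-1}\succ0$.

Give $\Xi$ the prior density proportional to $\exp\frac n2[\Psi(\Gamma)-\tr\Lambda\Gamma]$. The density of $\Gamma$ carries the extra factor $(\det\Gamma)^{(p-3)/2}$, so Laplace's method gives $\Gamma\to\Gamma^*$ in probability. Let $\mathcal T$ denote the whole sample. The posterior given $\mathcal T$ is Gaussian, with covariance at most $I/(n\lambda_{\min}(\Lambda))$. Its mean $\bar\Xi=(\bar\xi,\bar f)$ solves
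\[(S_0+\Lambda_{11})\bar\xi+\Lambda_{12}\bar f=0,\qquad\Lambda_{12}\bar\xi+\Lambda_{22}\bar f=\bar x/2 .\]
Put $\lambda=\Lambda_{11}-\Lambda_{12}^2/\Lambda_{22}>0$ and $S'=S_0-\bar x\bar x^T$. By Sherman--Morrison, both columns of $\bar\Xi$ lie in
\[V=\operatorname{span}\{\hat m,\ (S'+\lambda)^{-1}\hat m\}.\]
The matrix $nS'$ is Wishart with $n-1$ degrees of freedom and independent of $\hat m$. So Lemma \ref{rmt} and Theorem \ref{fund} apply with $S'$ in place of $S$.

\textbf{Step 2: the prior in case (ii).} Write $\xi=(\xi_1,\xi_\perp)$, and fix $\xi_1=\sqrt{\kappa-1}\cos\chi$. Give $\xi_\perp\in\R^{p-1}$ the density proportional to
\[(1+|\xi|^2)^{-N/2}\exp(-N\lambda|\xi_\perp|^2/2).\]
The function $\gamma\log t-\log(1+\xi_1^2+t)-\lambda t$ is strictly concave in $\log t$, with its maximum at $t=(\kappa-1)\sin^2\chi$. So $|\xi|^2\to\kappa-1$ in probability. Put $m=t_0C^a\mathbf e$, with the constant $t_0\le r\sqrt\kappa$ chosen so that $\Delta\to r$. The choice of $\chi$ gives $\langle u,\xi\rangle^2/|\xi|^2\to\pi_1$.

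Let $\Xi=(\xi,\mathbf e)$, and let $\mathcal T$ now denote the centred data only. The posterior of $\xi_\perp$ given $\mathcal T$ is proportional to $\exp(-\frac N2\xi^T(S+\lambda)\xi)$. It is Gaussian, with covariance at most $I/(N\lambda)$. The columns of $\bar\Xi=\E[\Xi\mid\mathcal T]$ lie in
\[V=\operatorname{span}\{\mathbf e,\ (S+\lambda)^{-1}\mathbf e\}.\]

\textbf{Step 3: reduction to a linear rule.} In both cases, condition the prior on an event $\mathcal E$, of probability tending to one, on which $\Xi^T\Xi$ converges uniformly. We keep the statistic $\bar\Xi$ defined above. Take $\Delta_1=2r$ and $y_0=(1+y)/2$. On $\mathcal E$ we have $U=\Xi T+o(1)$ for a fixed $2\times2$ matrix $T$. In case (ii), $\|T\|$ is bounded in terms of $\kappa$.

Put $\bar U=\bar\Xi T$. Before conditioning on $\mathcal E$, each column $Z$ of $(\Xi-\bar\Xi)T$ is centred Gaussian given $\mathcal T$, with covariance at most $\varsigma^2I$. Here $\varsigma^2=O(1/n)$, and $\varsigma^2=\|T\|^2/(N\lambda)$ in case (ii). So the component of $Z$ along any $\mathcal T$-measurable unit vector is $o_P(1)$. It follows that $\bar U$ obeys the bounds of Lemma \ref{bayes} with probability tending to one; we replace it by $0$ otherwise. It also follows that $(U-\bar U)^T\bar U$ and $\bar U^T(U'-\bar U)$ are $o_P(1)$.

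It remains to bound $(U-\bar U)^TU'$, which we do by the information argument of \cite{RZ}. With probability tending to one, $P(\mathcal E\mid\mathcal T)\ge1/2$. For such $\mathcal T$, under the conditioned prior,
\[\E\big[\exp(\langle Z,x\rangle^2/4\varsigma^2)\mid\mathcal T\big]\le2\sqrt2\qquad\text{for every fixed }|x|\le1.\]
Apply the Donsker--Varadhan inequality to the joint law of $(\Xi,U')$ given $\mathcal T$, against the product of its marginals, with $x$ a column of $U'$. With $\mathcal I=I(\Xi;\text{data}\mid\mathcal T)\ge I(\Xi;U'\mid\mathcal T)$, this gives
\[\delta\le K\varsigma\sqrt{\mathcal I+2}+o(1).\]

In case (i), $\mathcal I=0$. In case (ii), the remaining data are the two empirical means. Comparing their laws with $\mathcal N(\pm m_0/2,2I/n)$, for any fixed $m_0$, gives
\[\mathcal I\le n\,\E|m-m_0|^2/8+O(1).\]
If $a=0$, then $m$ is deterministic, and $m_0=m$ gives $\delta\to0$. Otherwise $m_0=0$ gives $\delta\le Kr\lambda^{-1/2}+o(1)$. By Lemma \ref{bayes}, no procedure beats $\bar g$ by more than $\mathrm{Rem}+o(1)$. The normal vector $\bar w$ of $\bar g$ lies in $V$.

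\textbf{Step 4: the best direction in $V$.} Condition on the parameter. Then $H\to\delta_1$ and $\nu\to\pi_0\delta_1+\pi_1\delta_{1/\kappa}$. There is an admissible $z$ with $\lambda=(1-z)(1-\gamma z)/z$. For this $z$, Lemma \ref{rmt} gives $\hat\lambda\to\lambda$, so the resolvent defining $V$ is a multiple of $G_z$ up to $o_P(1)$ in norm.

By the equality case of Theorem \ref{fund}, the left side of \eqref{main} converges in probability to
\[D|\zeta(1)|^2+\pi_0|\zeta(1)-1|^2+\pi_1|\zeta(1/\kappa)/R-1|^2 .\]
By \eqref{cone} this is at least $L_\pi$. Both the left side and its limit are quadratic polynomials in $(A,B)$, and the limit has a positive definite quadratic part. Hence their minima over $(A,B)$ converge too. So $\sin^2\alpha(w)\ge L_\pi-o_P(1)$ simultaneously for all nonzero $w\in V$. Finally $\mathcal C(\bar g)=\Phi(-\Delta\cos\alpha(\bar w)/2)$, or $1/2$ if $\bar w=0$. The result follows.
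\end{proof}

To obtain priors supported in our parameter classes, we apply the proposition with a slightly smaller $\kappa$ and a slightly larger $r$, and then use continuity. We do this below without further mention.

\subsection{Proof of Theorem \ref{sparse}}

Every rule has error at most $\Phi(\Delta/2)$. So, to show that an efficiency is attained, it suffices to work on $\{\Delta\ge r\}$ for each fixed $r>0$.

\textbf{Point 1, $\gamma<\infty$.} By Lemma \ref{beta} and the boundedness of $G_z$, we may replace $\hat\beta$ by $\beta$ in Procedure 1. Theorem \ref{fund} and Lemma \ref{geo} give $\cos\alpha(w)\ge\sqrt{1-\sigma^2}-o_P(1)$. So the procedure attains $1-\sigma^2$.

Conversely, apply Proposition \ref{lower}(ii). For every $\pi$ we have $\lambda\ge(\gamma-y)/(\kappa-1)\ge\gamma/(2\kappa)$. Taking the supremum over $\pi$, the limiting minimax error at separation $r$ is at least
\begin{equation}\label{low}
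\Phi\big(-\tfrac r2\sqrt{1-\sigma^2}\big)-Kr^{3/2}\gamma^{-1/4},
\end{equation}
with no remainder if $a=0$. If an efficiency $e$ is attained, then $\Phi(-r\sqrt e/2)$ is at least \eqref{low} for every $r$. Letting $r\to0$ gives $e\le1-\sigma^2$.

\textbf{Point 1, $\gamma=\infty$.} Here $\sigma=(R-1)/(R+1)$, and $L=\sigma^2$ by continuity. Appending independent standard Gaussian coordinates embeds the problem with any finite ratio $\gamma'$ in the present one. Letting $\gamma'\to\infty$ in \eqref{low} gives the lower bound for every $r$.

For the upper bound, we use $k_n\log p=o(n)$. The usual net argument then gives
\[|w^T(S-C)w|=o_P(|w|^2),\qquad|\langle w,\hat m-m\rangle|=o_P(|w|),\]
uniformly over $k_n$-sparse $w$. So Procedure 2 maximizes $\cos\alpha$ over these vectors up to $o_P(1)$. One of them is within $\varrho_nk_n^{1/2-1/q}|\beta|=o(|\beta|)$ of $\beta$. Finally, $C^{1/2}\beta=\Delta C^bu$ and $\|\frac{2R}{R+1}C^b-I\|\le\sigma$, so $\cos\alpha(\beta)\ge\sqrt{1-\sigma^2}$.

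\textbf{Point 2.} Let $\gamma<1$, so that every $z\in(0,1)$ is admissible. For $b<1$,
\[x^{-b}=\frac{\sin\pi b}\pi\int_0^\infty\frac{k^{-b}}{x+k}\,dk,\]
and $x^{-1}=\lim_{z\to1}\rho_z(x)$. So for any $\eta>0$ there is a finite sum $\phi=\sum c_j\rho_{z_j}$, with $c_j\ge0$, such that $|x^b\phi(x)-1|\le\eta$ on $[1/\kappa,1]$. Take $w=\sum c_jG_{z_j}\hat\beta$. In Lemma \ref{rmt} every $d$ is at most $\gamma+o(1)$, and all the terms are nonnegative. With Lemma \ref{beta}, this gives
\[\frac{\langle C^{1/2}w,u\rangle}{\Delta}\ge1-\eta-o_P(1),\qquad\frac{|C^{1/2}w|^2}{\Delta^2}\le\frac{(1+\eta)^2}{1-\gamma}+o_P(1).\]
Hence $e_a\ge1-\gamma$.

For any $\gamma$, Proposition \ref{lower}(ii) with $r\to0$ gives $e_a\le1-L_\pi$ whenever $y\sin^2\chi<\gamma$. This holds for small $\pi_0>0$. Moreover $L_\pi>0$, because $(1,R)\notin\mathcal K$. So $e_a<1$.

Now let $\kappa\to\infty$ with $\pi_0=(\log\kappa)/R^2$. Then $\tan^2\chi=\log\kappa/(\kappa\pi_1)\to0$, so the bound $e_a\le1-L_\pi$ applies. As $L_\pi\le1$, a minimizing pair has $\zeta_0/R\to0$ and $\zeta_1/R$ bounded. Any limit point $\zeta$ of $\zeta_1/R$ satisfies $\sqrt\gamma\,|\zeta|\le\im\zeta$, which implies $|\zeta-1|^2\ge\min(\gamma,1)$. Thus $\limsup e_a\le(1-\gamma)_+$. \qed

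\subsection{Proof of Theorem \ref{dense}}

Put $D=4\gamma/r^2$. Point 1 follows from Proposition \ref{lower}(i) by taking the supremum over $\pi$. Point 2 follows from Theorem \ref{fund}, Lemma \ref{geo} and \eqref{angle}, since $4\gamma/\Delta^2\le D$.

For point 3, note that $\varepsilon<1$, and define
\[e_*=\max_{0\le t\le1}\frac{1-t^2}{1+D\kappa^2(1-\varepsilon t)^2}.\]
The maximizer solves $t=D\kappa^2(1-\varepsilon t)(\varepsilon-t)$, so it lies in $(0,\varepsilon)$. It is a double root of $1-t^2-e_*\big(1+D\kappa^2(1-\varepsilon t)^2\big)$. Setting the discriminant of this quadratic to zero shows that $e_*$ solves \eqref{quad}.

If $(\zeta_0,\zeta_1)\in\mathcal K$ and $\zeta_1=\ell e^{i\theta}$, then $|\zeta_0|\ge\ell(1-\varepsilon\sin\theta)$. Minimizing $D|\zeta_0|^2+|\zeta_1/\kappa-1|^2$ over $\ell$ gives $L\ge1-e_*$.

Conversely, let $\sin\theta$ be the maximizer $t$. Then $z=\sin\theta/\sqrt\gamma<y/\gamma$ is admissible. Put $h_1=h_z(1/\kappa)$, $A=0$ and $B=h_1\cos\theta/(h_1^2+D)$. The left side of \eqref{allx} is at most
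\[|Bhe^{i\theta}-1|^2+DB^2,\qquad h=h_z(x)\in[h_1,1].\]
This is convex in $h$ and equals $1-e_*$ at $h_1$. Its value at $h=1$ is no larger exactly when $B(1+h_1)\le2\cos\theta$, that is, when $h_1(1-h_1)\le2D$. This holds because $r^2\le32\gamma$ means $2D\ge1/4$.

By \eqref{cone} we conclude that $L=1-e_*$ and that \eqref{allx} holds with $A=0$. Theorem \ref{fund} and \eqref{angle} then show that $w=G_z\hat m$ attains the bound of point 1. \qed

\end{document}
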